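# The cost of likelihood ascent in MCEM and related algorithms for hidden Markov random fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** Peyrard (2001) studied the Monte Carlo EM (MCEM) and Generalized Simulated Field algorithms when the number $T_q$ of simulations at iteration $q$ exceeds a random threshold, beyond which the likelihood increases. We determine how far her results can be improved. We consider runs that converge to a nondegenerate local maximizer, using a sampler with positive transition probabilities, under nondegeneracy conditions on the Monte Carlo noise. If $T_q$ is chosen before the $q$-th simulation, an eventually monotone likelihood requires exponentially growing sample sizes. When the EM rate $\lambda$ is a simple eigenvalue, a deterministic schedule gives an eventually monotone likelihood if and only if $\sum_q \lambda^{-2q}/T_q<\infty$. If $T_q$ may depend on the whole $q$-th simulation, every sequence above the thresholds has error $O(1/q)$ and uses at least of order $q^3$ simulations in $q$ iterations. The smallest such sequence attains both orders.

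**Key words:** Hidden Markov random field, Monte Carlo EM, Gibbs sampler, ascent property, last exit time, lower bounds.

## 1 Introduction

An iteration of the EM algorithm never decreases the likelihood (Dempster, Laird, and Rubin 1977), and the convergence theory of Wu (1983) rests on this fact. For a hidden Markov random field the E step is intractable, and the MCEM algorithm of Wei and Tanner (1990) replaces it by an average over $T_q$ simulated fields. The likelihood may then decrease. Peyrard (2001, Theorems 4.1 and 4.2) recovers the ascent property, and with it Wu's theory, by taking $T_q$ above a random threshold $T_q^*$. This threshold depends on the entire future of the chain simulated at iteration $q$. Her results give neither its size nor the speed of the resulting algorithm.

Other convergence results avoid monotonicity. Chan and Ledolter (1995) and Comer and Delp (2000) compare MCEM with EM over finitely many iterations. Fort and Moulines (2003) prove almost sure convergence, with rates, for deterministic schedules that include polynomial ones. Booth and Hobert (1999) and Caffo, Jank, and Jones (2005) choose $T_q$ from the simulation output, in the latter case to obtain ascent with a prescribed confidence at each step. Neath (2013) and Ruth (2024) review this work. To our knowledge, the sample sizes needed for almost sure ascent have not been determined.

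We determine them for runs that converge to a nondegenerate local maximizer, under the assumptions of Sections 2 and 3. These require a sampler with positive transition probabilities, such as a complete Gibbs sweep, and nondegenerate Monte Carlo noise. Let $\lambda$ be the local rate of EM.

- **Can ascent be obtained with sample sizes chosen in advance?** Only at exponential cost: one needs $\liminf T_q^{1/q}\ge\lambda^{-2}$, even if $T_q$ depends on all earlier iterations. For deterministic schedules and simple $\lambda$, the exact condition is $\sum_q\lambda^{-2q}/T_q<\infty$.
- **What does the condition $T_q>T_q^*$ guarantee, and what does it cost?** It guarantees an error $O(1/q)$ and costs at least of order $q^3$ simulations. Neither order can be improved, since both are attained by $T_q=T_q^*+1$. Thus the condition does not give MCEM the geometric rate of EM.

Section 2 describes the model and the MCEM algorithm. Section 3 introduces the related algorithms and the threshold. The two theorems are proved in Section 4 and applied to the hidden Potts model in Section 5.

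## 2 The MCEM algorithm near a maximizer

Let $S$ be a finite set of sites. The hidden field $Z$ takes values in $\Omega=\{1,\dots,K\}^S$ and has a known positive Gibbs distribution. Given $Z=z$, the observations are independent with positive densities $g_i(y_i\mid z_i,\theta)$. These are infinitely differentiable in $\theta$ on an open set $\Theta\subset\mathbb R^d$. The image $y$ is fixed. We write $L(\theta)$ for the log-likelihood and $\pi_\theta$ for the distribution of $Z$ given $y$.

Let $\mathcal P$ be the set of arrays $s=(s_{ik})$ whose rows are probability vectors, and let $p(\theta)\in\mathcal P$ be the array of marginals of $\pi_\theta$. Put

$$R(\theta\mid s)=\sum_{i\in S}\sum_{k=1}^K s_{ik}\log g_i(y_i\mid k,\theta),$$

and let $\Phi(s)$ be a measurably chosen maximizer of $R(\cdot\mid s)$. If there is none, $\Phi(s)$ is an isolated absorbing state with log-likelihood $-\infty$. The EM update is $\Phi(p(\theta))$. The MCEM update replaces $p(\theta)$ by empirical frequencies.

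We fix $\theta^*\in\Theta$, put $p^*=p(\theta^*)$, and assume:

**(A1)** $\nabla L(\theta^*)=0$, and $I_o=-\nabla^2L(\theta^*)$ is positive definite.

**(A2)** $\Phi(p^*)=\theta^*$, and $\Phi$ is continuous at $p^*$.

The matrix $I_c=-\nabla^2R(\theta^*\mid p^*)$ equals $I_o+I_m$, where $I_m$ is the covariance of the complete-data score under $\pi_{\theta^*}$. It is therefore invertible, and $\Phi$ is smooth near $p^*$ by the implicit function theorem.

The Morse lemma gives smooth coordinates $x=x(\theta)$ near $\theta^*$, with derivative $I_o^{1/2}$ at $\theta^*$, such that

$$L(\theta^*)-L(\theta)=\tfrac12 r(\theta)^2,\qquad r(\theta)=|x(\theta)|. \tag{1}$$

We set $r=\infty$ outside this chart. Near $\theta^*$, the quantity $r(\theta)$ is comparable to $|\theta-\theta^*|$, and the likelihood increases exactly when $r$ decreases.

Let $\varphi=x\circ\Phi$, a smooth map near $p^*$. In the new coordinates the EM update is

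$$M(x)=\varphi(p(\theta))=Ax+O(|x|^2),\qquad A=I-I_o^{1/2}I_c^{-1}I_o^{1/2}. \tag{2}$$

The matrix $A$ is symmetric, with eigenvalues in $[0,1)$. It is similar to the usual EM rate matrix $I_c^{-1}I_m$. Its largest eigenvalue is denoted by $\lambda$.

## 3 Related algorithms and the ascent threshold

An *MCEM-like algorithm* is specified by transition matrices $P_\theta$ on $\Omega$ with invariant distribution $\pi_\theta$, and by statistics $s_\theta:\Omega\to\mathcal P$ with mean $p(\theta)$ under $\pi_\theta$. From the current value $\theta$ it runs a chain $(Z_t)$ with matrix $P_\theta$ and returns $\Phi(\bar s_T)$, where

$$\bar s_T=\frac1T\sum_{t=1}^Ts_\theta(Z_t).$$

MCEM corresponds to $s_\theta(z)_{ik}=\mathbf 1\{z_i=k\}$. The Generalized Simulated Field (GSF) algorithm of Peyrard (2001) takes for $s_\theta(z)_{ik}$ the probability under $\pi_\theta$ of color $k$ at site $i$, given the neighboring colors in $z$. We assume:

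**(A3)** $P_\theta$ and $s_\theta$ are continuous in $\theta$, and all entries of $P_{\theta^*}$ are positive.

Near $\theta^*$ the entries of $P_\theta$ are then at least some $p_0>0$.

Write $\theta_q$ for the $q$-th iterate, $x_q=x(\theta_q)$ and $r_q=r(\theta_q)$. We regard each simulated chain as infinite, and let $\mathcal F_q$ contain the first $q$ chains and the sample sizes $T_1,\dots,T_q$. Given $\mathcal F_{q-1}$, the $q$-th chain has matrix $P_{\theta_{q-1}}$ and an arbitrary initial distribution. The schedule is *predictable* if $T_q$ is $\mathcal F_{q-1}$-measurable.

The *ascent threshold* of an iteration started at $\theta$ is

$$T^*=\sup\{T\ge1:\ L(\Phi(\bar s_T))\le L(\theta)\},\qquad \sup\emptyset=0. \tag{3}$$

Its value at iteration $q$ is $T_q^*$. When $\theta$ is not stationary, this is the smallest threshold allowed in Theorem 4.2 of Peyrard (2001).

To first order, the Monte Carlo noise is described by the vectors

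$$\xi(z)=\varphi'(p^*)\big(s_{\theta^*}(z)-p^*\big)=I_o^{1/2}I_c^{-1}\nabla R\big(\theta^*\mid s_{\theta^*}(z)\big).$$

They have mean zero under $\pi_{\theta^*}$. Let $V$ be their linear span. Each theorem below uses one of the following conditions.

**(A4)** $\lambda>0$, and some unit eigenvector $e$ of $A$ for $\lambda$ is not orthogonal to $V$.

**(A5)** The vectors $\xi(z)$ are not all integer multiples of one vector.

Condition (A5) holds whenever $\dim V\ge2$. For MCEM the covariance of $\xi$ is $A(I-A)$, so $V$ is the range of $A$ and (A4) reduces to $\lambda>0$.

Below, $c$ and $C$ denote positive constants that may change from line to line. Estimates for a single iteration are uniform in the initial configuration and in $\theta$ near $\theta^*$. We put $\delta_T=\bar s_T-p(\theta)$. The next lemma is standard; see Hall and Heyde (1980) for the martingale limit theorems used throughout.

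**Lemma 3.1.** *Under (A1)–(A3):*

*(a) $P(\sup_{t\ge T}|\delta_t|\ge u)\le Ce^{-cTu^2}$ for $T\ge1$ and $u>0$.*

*(b) $|E\delta_T|\le C/T$, and $E|\delta_T|^k\le CT^{-k/2}$ for $k\le4$.*

*(c) As $\theta\to\theta^*$ and $T\to\infty$, the process*
$$\tau\mapsto T^{-1/2}\varphi'(p^*)\sum_{t\le\tau T}\big(s_\theta(Z_t)-p(\theta)\big)$$
*converges in law to a Brownian motion $B$ whose covariance $\Gamma$ has range $V$. Its second moments at $\tau=1$ also converge.*

**Proof.** By Doeblin's condition, $\hat s=\sum_{k\ge0}P_\theta^k(s_\theta-p(\theta))$ is bounded and continuous in $\theta$. Moreover,

$$T\delta_T=\sum_{t=1}^T\big(\hat s(Z_t)-P_\theta\hat s(Z_{t-1})\big)+P_\theta\hat s(Z_0)-P_\theta\hat s(Z_T).$$

This is a martingale with bounded increments plus a bounded term. The maximal Azuma–Hoeffding inequality on the blocks $[2^jT,2^{j+1}T)$ gives (a). Part (b) follows from the decomposition and (a).

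The averaged conditional covariances of the increments converge in probability, by the same argument applied to them. The martingale invariance principle then gives the convergence in (c), and (b) gives that of the moments. Here $\Gamma$ is the average under $\pi_{\theta^*}$ of the covariance of $\varphi'(p^*)\hat s$ under $P_{\theta^*}(z,\cdot)$. By positivity, $v^\top\Gamma v=0$ exactly when $v\cdot\varphi'(p^*)\hat s$ is constant, that is, when $v\cdot\xi\equiv0$. □

## 4 Sharp bounds for MCEM-like algorithms

Let $\mathcal C$ be the event $\{\theta_q\to\theta^*\}$. When a single iteration is considered, $x$ and $r$ refer to the current value, and $x'_T$ and $r'_T$ to the update $\Phi(\bar s_T)$.

### 4.1 Monotonicity of the log-likelihood

Let $\mathcal M$ be the event that $L(\theta_q)\ge L(\theta_{q-1})$ for all large $q$.

**Theorem 4.1.** *Assume (A1)–(A4).*

*(i) For every predictable schedule, $\liminf T_q^{1/q}\ge\lambda^{-2}$ almost surely on $\mathcal C\cap\mathcal M$.*

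*(ii) If $\lambda$ is a simple eigenvalue of $A$, then for every predictable schedule, almost surely on $\mathcal C\cap\mathcal M$,*
$$\sum_q\frac1{\lambda^{2q}\,T_q}<\infty. \tag{4}$$

*(iii) If a deterministic schedule satisfies (4), then almost surely on $\mathcal C$ we have $L(\theta_q)>L(\theta_{q-1})$ for all large $q$.*

**Proof.** *Step 1: for a predictable schedule, $n_q:=T_qr_{q-1}^2\to\infty$ almost surely on $\mathcal C\cap\mathcal M$.*

Fix $N$. We claim that $P(r'_T>r)$ is bounded below when $r$ is small and $Tr^2\le N$. Otherwise it tends to zero along a sequence with $\theta\to\theta^*$ and $Tr^2\le N$. We may assume that $T$ is either constant or tends to infinity.

Suppose $T$ is constant, and choose $z$ with $\xi(z)\ne0$. Then $\nabla R(\theta'\mid s_\theta(z))\ne0$ for all $\theta,\theta'$ in some neighborhood of $\theta^*$, so $\Phi(s_\theta(z))$ lies outside that neighborhood. The event $Z_1=\dots=Z_T=z$ gives $P(r'_T>r)\ge p_0^T$, a contradiction.

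Suppose $T\to\infty$. We may assume $\sqrt T x\to a$. Then $\sqrt T r'_T$ converges in law to $|Aa+B(1)|$. This exceeds $|a|$ with positive probability because $\Gamma\ne0$, again a contradiction.

By the claim and the conditional Borel–Cantelli lemma, $r_q>r_{q-1}$ infinitely often, almost surely on $\mathcal C\cap\{n_q\le N\text{ infinitely often}\}$. This proves Step 1.

*Step 2: two one-step inequalities.* Let $r$ be small and $n=Tr^2$ large. The event $H=\{|\delta_T|\le rn^{-1/3}\}$ satisfies $P(H^c)\le C\exp(-cn^{1/3})$. On $H$,

$$x'_T=M(x)+\eta,\qquad \eta=\varphi'(p(\theta))\delta_T+O(|\delta_T|^2).$$

So for each $\varepsilon>0$ there are $\rho$ and $N$ such that

$$E[r'_T;\ r'_T\le r]\le(\lambda+\varepsilon)r\qquad\text{if } r\le\rho,\ n\ge N. \tag{5}$$

Now suppose $\lambda$ is simple. Use an orthonormal eigenbasis of $A$ with first vector $e$, so that $\Gamma_{11}>0$. Choose $b>0$ with $b\sum_{j>1}\Gamma_{jj}<\Gamma_{11}/2$, and define

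$$W(v)=\Big(v_1^2+b\sum_{j>1}v_j^2\Big)^{1/4}.$$

We show that, for suitable $\rho$ and $N$,

$$E[W(x'_T);\ r'_T\le r]\le\lambda^{1/2}(1+Cr)(1-c/n)\,W(x)\qquad\text{if } r\le\rho,\ n\ge N. \tag{6}$$

The contribution of $H^c$ is at most $CW(x)P(H^c)=o(W(x)/n)$, so it suffices to work on $H$. We have

$$\operatorname{tr}\big(\nabla^2W(\pm e)\Gamma\big)=-\tfrac14\Gamma_{11}+\tfrac b2\sum_{j>1}\Gamma_{jj}<0.$$

By continuity and homogeneity, $\operatorname{tr}(\nabla^2W(v)\Gamma)\le-cW(v)/|v|^2$ on some cone $\mathcal K_{2\kappa}$, where $\mathcal K_\kappa=\{v:|v-v_1e|<\kappa|v_1|\}$.

If $x\notin\mathcal K_\kappa$, simplicity of $\lambda$ gives $W(Ax)\le(1-c)\lambda^{1/2}W(x)$. Since $x'_T=Ax+o(r)$ on $H$, inequality (6) follows.

If $x\in\mathcal K_\kappa$, then $M(x)\in\mathcal K_{2\kappa}$ and $|M(x)|\ge cr$. As $r\to0$ and $n\to\infty$, Lemma 3.1 gives

$$E[\eta;H]=O\big(T^{-1}+T^{-1/2}P(H^c)^{1/2}\big)=o(r/n),$$
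$$E[\eta\eta^\top;H]=(\Gamma+o(1))\,r^2/n,\qquad E[|\eta|^3;H]=O(r^3n^{-3/2}).$$

Taylor's formula at $M(x)$ therefore yields $E[W(x'_T);H]\le(1-c/n)W(M(x))$. Finally, $W^2$ is a norm for which $A$ has norm $\lambda$, so $W(M(x))\le\lambda^{1/2}(1+Cr)W(x)$. This proves (6).

*Step 3: proof of (i) and (ii).* Fix $q_0$. For $q>q_0$, let $G_q$ be the event that $r_k\le r_{k-1}\le\rho$ and $n_k\ge N$ for all $q_0<k\le q$. By Step 1, almost every outcome in $\mathcal C\cap\mathcal M$ belongs to $G=\bigcap_qG_q$ for some $q_0$.

By (5) and predictability, $(\lambda+\varepsilon)^{-q}r_q\mathbf 1_{G_q}$ is a nonnegative supermartingale. Hence $r_q=O((\lambda+\varepsilon)^q)$ almost surely on $\mathcal C\cap\mathcal M$, for each $\varepsilon>0$. Since $T_q\ge r_{q-1}^{-2}$ eventually, (i) follows. We also obtain $\sum r_q<\infty$, apart from finitely many terms.

For (ii), take $\rho$, $N$, $C$ and $c$ from (6), with $N>c$, and put

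$$X_q=\lambda^{-q/2}\,W(x_q)\,\mathbf 1_{G_q}\prod_{k=q_0}^{q-1}(1+Cr_k)^{-1}.$$

Then $E[X_q\mid\mathcal F_{q-1}]\le X_{q-1}-cX_{q-1}\mathbf 1\{n_q\ge N\}/n_q$. Thus, almost surely, $X_q$ is bounded and $\sum X_{q-1}\mathbf 1\{n_q\ge N\}/n_q<\infty$.

On $\mathcal C\cap\mathcal M\cap G$ the product has a positive limit. So $w_q=\lambda^{-q}r_q$ is bounded and $\sum w_{q-1}^{1/2}/n_q<\infty$. It follows that $\sum w_{q-1}^2/n_q<\infty$. Since $w_{q-1}^2/n_q=\lambda^{-2(q-1)}/T_q$, this is (4).

*Step 4: proof of (iii).* Put $a_q=\lambda^{-2q}/T_q$, and let $U$ be a small neighborhood of $\theta^*$. Write $\bar s^{(q)}$ and $\delta^{(q)}$ for the average and its error at iteration $q$. By Lemma 3.1(b), the sum $\sum\lambda^{-2q}|\delta^{(q)}|^2\mathbf 1\{\theta_{q-1}\in U\}$ has finite mean. Hence, almost surely on $\mathcal C$,

$$\delta^{(q)}=o(\lambda^q),\qquad r_q\le(\lambda+o(1))\,r_{q-1}+o(\lambda^q).$$

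It therefore suffices to show that $\liminf\lambda^{-q}r_q>0$.

We first linearize the slow direction by Koenigs' construction. Choose $\mu\in(\lambda,\lambda^{1/2})$. On a small ball, $\|M'\|\le\mu$. By the chain rule, the iterate $M^k$ and its first two derivatives are $O(\mu^k)$ there. The function $f(x)=e\cdot M(x)-\lambda e\cdot x$ vanishes at $0$ together with its gradient, so $f\circ M^k=O(\mu^{2k})$ in $C^2$ norm. Therefore

$$h(x)=e\cdot x+\sum_{k\ge0}\lambda^{-k-1}f(M^k(x))=\lim_k\lambda^{-k}e\cdot M^k(x)$$

is of class $C^2$, with $h(0)=0$, $\nabla h(0)=e$ and $h\circ M=\lambda h$.

Let $\Psi$ be a $C^2$ function on $\mathcal P$ equal to $h\circ\varphi$ near $p^*$. If $\theta_{q-1}\in U$, put

$$\zeta_q=\lambda^{-q}\big(\Psi(\bar s^{(q)})-\Psi(p(\theta_{q-1}))\big).$$

Otherwise let $\zeta_q=\pm\sqrt{a_q}$, with an independent fair sign included in $\mathcal F_q$. Since $e^\top\Gamma e>0$, Lemma 3.1 gives, for $U$ small and $q$ large,

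$$|E[\zeta_q\mid\mathcal F_{q-1}]|\le C\lambda^qa_q,\qquad \operatorname{Var}(\zeta_q\mid\mathcal F_{q-1})\ge ca_q,\qquad E[\zeta_q^4\mid\mathcal F_{q-1}]\le Ca_q^2. \tag{7}$$

In particular $\sum\zeta_q$ converges almost surely. On $\mathcal C$, the increments of $\lambda^{-q}h(x_q)$ are eventually the $\zeta_q$. So this sequence converges to one of the countably many variables

$$\Lambda_j=\lambda^{-j}h(x_j)\mathbf 1\{\theta_j\in U\}+\sum_{q>j}\zeta_q.$$

We show that each $\Lambda_j$ is almost surely nonzero, by an argument in the spirit of Lai and Wei (1983). Let $q>j$ be large and put $b_q^2=\sum_{k>q}a_k$. By (7), $\Lambda_j$ is the sum of an $\mathcal F_q$-measurable variable, a martingale tail $D$, and a term bounded by $C\lambda^qb_q^2=o(b_q)$.

Given $\mathcal F_q$, we have $ED=0$, $ED^2\ge cb_q^2$ and, by Burkholder's inequality, $ED^4\le Cb_q^4$. Hölder's inequality gives $ED^+=ED^-\ge cb_q$. By the Paley–Zygmund inequality, each of the events $\{D\ge cb_q\}$ and $\{D\le-cb_q\}$ has conditional probability at least $c$. Hence $P(\Lambda_j\ne0\mid\mathcal F_q)\ge c$ for all large $q$, and Lévy's zero–one law gives $\Lambda_j\ne0$ almost surely. Since $|h(x_q)|\le Cr_q$, the proof is complete. □

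For a deterministic schedule, $\mathcal C$ has positive probability as soon as $r_0$ and $\sum1/T_q$ are small enough. This follows from (2) and Lemma 3.1(b). Theorem 4.1 shows that under a polynomial schedule, almost every such convergent run decreases the likelihood infinitely often.

### 4.2 Rate of convergence of the estimate

We now allow $T_q$ to depend on the whole $q$-th chain, as the condition $T_q>T_q^*$ requires.

**Theorem 4.2.** *Assume (A1)–(A3) and (A5). There are constants $0<c<C<\infty$, not depending on the schedule, with the following properties.*

*(i) Almost surely on $\mathcal C\cap\{T_q>T_q^*\text{ for all large }q\}$,*
$$\limsup_q\, q\,r_q\le C,\qquad \liminf_q\, q^{-3}\sum_{k\le q}T_k\ge c.$$

*(ii) Almost surely on $\mathcal C\cap\{T_q=T_q^*+1\text{ for all large }q\}$,*
$$\liminf_q\, q\,r_q\ge c,\qquad \limsup_q\, q^{-3}\sum_{k\le q}T_k\le C.$$

*(iii) If $r_0>0$ is small, then with probability at least $1-Cr_0$ the rule $T_q=T_q^*+1$ gives finite sample sizes for all $q$, and $\theta_q\to\theta^*$.*

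By (1), the smallest admissible sequence has $L(\theta^*)-L(\theta_q)$ of exact order $q^{-2}$. The proof uses two lemmas, which hold under the same assumptions for some $\rho>0$. The first shows that $T^*$ is of order $r^{-2}$. The second shows that, with probability bounded below, all updates beyond the threshold reduce $r$ by at least a multiple of $r^2$.

**Lemma 4.1.** *If $0<r\le\rho$, then $P(r^2T^*>u)\le Ce^{-cu}$ for $u>0$, and $P(r^2T^*<u)\le Cu^4$ for $u\ge r$.*

**Lemma 4.2.** *There is $c_0>0$ such that, if $0<r\le\rho$, the event*
$$O=\{T^*\ge r^{-2},\ \text{and } r'_t\le r-c_0r^2\text{ for all }t>T^*\}$$
*has probability at least $c_0$.*

**Proof of Theorem 4.2.** If $r=0$, then $T^*=\infty$ almost surely, because $\Phi(\bar s_T)\to\theta^*$. So on the events in (i) and (ii), almost surely $0<r_q<r_{q-1}\le\rho$ for all large $q$.

(i) Let $O_q$ be the event $O$ at iteration $q$ if $0<r_{q-1}\le\rho$, and the sure event otherwise. By the strong law for bounded martingale differences, for all large $q$ the event $O_k$ occurs for at least $c_0q/3$ indices $k\in(q/2,q]$. For each of them,

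$$\frac1{r_k}-\frac1{r_{k-1}}\ge\frac{r_{k-1}-r_k}{r_{k-1}^2}\ge c_0.$$

Hence $1/r_q\ge c_0^2q/3$ eventually. For the same indices $T_k\ge r_{k-1}^{-2}\ge cq^2$, which gives the second bound.

(ii) Fix $\varepsilon_0>0$ small enough that $\varphi$ is smooth, with bounded derivative, within distance $\varepsilon_0$ of $p(\theta)$ whenever $r\le\rho$. Consider the event

$$\mathcal N=\{T^*<r^{-3/2}\}\cup\Big\{\sup_{t\ge r^{-3/2}}|\delta_t|>\varepsilon_0\Big\}.$$

Lemmas 3.1 and 4.1 give $P(\mathcal N)\le Cr^2$. By (i) and the conditional Borel–Cantelli lemma, $\mathcal N$ occurs at only finitely many iterations.

Outside $\mathcal N$, we have $|\varphi(\bar s_{T^*})|\ge r$ and $|\bar s_{T^*+1}-\bar s_{T^*}|\le C/T^*$. Therefore

$$r'_{T^*+1}\ge r-\frac C{T^*}\ge\frac r2,\qquad \frac1{r'_{T^*+1}}-\frac1r\le\frac C{r^2T^*}. \tag{8}$$

Put $D=\mathbf 1\{T^*\ge r^{-3/2}\}/(r^2T^*)$ and $D'=r^2(T^*+1)$, both taken to be zero unless $0<r\le\rho$. By Lemma 4.1, their values $D_q$ and $D'_q$ at iteration $q$ have bounded conditional second moments. The martingale strong law gives $\sum_{k\le q}(D_k+D'_k)\le Cq$ eventually. Now (8) yields $1/r_q\le Cq$. Since $T_k=D'_k/r_{k-1}^2$ for large $k$, we obtain $\sum_{k\le q}T_k\le Cq^3$ eventually.

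(iii) Let $\nu$ be the first iteration at which $\mathcal N$ occurs. Before $\nu$, the thresholds are almost surely finite by Lemma 4.1, and $0<r_q<r_{q-1}$ by (8). For small $r$ we have $P(O\setminus\mathcal N)\ge c_0/2$. Hence

$$r_0\ge\sum_qE[r_{q-1}-r_q;\ \nu>q]\ge\frac{c_0^2}2\sum_qE[r_{q-1}^2;\ \nu\ge q].$$

It follows that $P(\nu<\infty)\le C\sum_qE[r_{q-1}^2;\nu\ge q]\le Cr_0$, and that $r_q\to0$ almost surely on $\{\nu=\infty\}$. □

**Proof of Lemma 4.1.** For small $r$, (2) gives $|M(x)|\le(1+\lambda)r/2$. So $|\delta_t|\le cr$ implies $r'_t<r$, and the first bound follows from Lemma 3.1(a).

For the second bound, let $\varepsilon>0$ be a small constant, chosen below. We may assume $u\le\varepsilon/4$. Put $t_j=2^j\lceil u/r^2\rceil$, and let $J$ be the last index with $t_J\le\varepsilon/r^2$. Then $t_0\ge1/r$ and $2^{-J}\le4u/\varepsilon$.

Outside an event of probability at most $C\exp(-cr^{-1/3})\le Cu^4$, we have $|\delta_{t_j}|\le t_j^{-1/3}$ for all $j$. If also $r^2T^*<u$, then $|\varphi(\bar s_{t_j})|<r$ for all $j$. Taylor's formula then gives, for $j\le J$ and $r$ small,

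$$\sqrt{t_j}\,|\varphi'(p^*)\delta_{t_j}|\le C\big(r\sqrt{t_j}+t_j^{-1/6}\big)\le2C\sqrt\varepsilon, \tag{9}$$

where $C$ does not depend on $\varepsilon$.

Given the chain up to time $t_{j-1}$, inequality (9) confines the normalized sum over $(t_{j-1},t_j]$ to a fixed ball of radius $2C\sqrt\varepsilon$. Project on a direction in which $\Gamma$ is positive. By Lemma 3.1(c), the distribution function of this projection converges uniformly to a nondegenerate Gaussian one. So the conditional probability of (9) is at most $1/16$, if first $\varepsilon$ and then $\rho$ are chosen small. Altogether, $P(r^2T^*<u)\le16^{-J}+Cu^4\le Cu^4$. □

**Proof of Lemma 4.2.** We find paths whose last exit occurs near a convenient point of the level set. We then insert a bounded number of steps that force a gain of order $r^2$.

*Choice of the inserted steps.* For a finite sequence $w$ of configurations, let $|w|$ be its length and $\xi(w)$ the sum of $\xi$ along it. There are a unit vector $v\in V$, a sequence $w$ and a configuration $z^+$ such that

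$$0<v\cdot\xi(w)\le-\tfrac14\,v\cdot\xi(z^+). \tag{10}$$

To see this, note that $v\cdot\xi$ takes both signs for every nonzero $v\in V$, since it has mean zero. If $\dim V\ge2$, let $w$ be one configuration with $\xi(w)\neq0$, take $v\in V$ orthogonal to $\xi(w)$, and perturb $v$ slightly. If $\dim V=1$, condition (A5) provides a positive and a negative value of $v\cdot\xi$ with irrational ratio. Their combinations with nonnegative integer coefficients take arbitrarily small positive values, which gives (10).

By compactness, it suffices to consider a sequence of starting points along which $r\to0$ and $x/r\to u$. We must find $c_0>0$, allowed to depend on the sequence, for which $\liminf P(O)>0$.

Let $\Pi$ be the orthogonal projection on $V$. Since $|Au|<1$, there is $\kappa>0$ such that $\omega=(I-\Pi)Au+\kappa v$ is a unit vector. Put $b=\omega-Au\in V$ and $\alpha=\omega\cdot\xi(w)$. By (10), $\alpha>0$ and $\omega\cdot\xi(z^+)\le-4\alpha$.

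*Effect of the inserted steps.* Define $F(t,s)=t(r-|\varphi(s)|)$. When $\bar s_t$ is near $p^*$, the update at time $t$ increases the likelihood exactly when $F(t,\bar s_t)>0$.

Appending a configuration $z$ moves $(t,s)$ along the curve $\big(t+a,\,(ts+as_\theta(z))/(t+a)\big)$, $0\le a\le1$. At a point of this curve with second coordinate $s'$, the derivative of $F$ is

$$r-|\varphi(s')|-\frac{\varphi(s')}{|\varphi(s')|}\cdot\varphi'(s')\big(s_\theta(z)-s'\big).$$

Call $(t,s)$ *regular* if $t\ge r^{-2}$, $|s-p^*|\le\varepsilon$ and $|\varphi(s)/r-\omega|\le\varepsilon$. A bounded number of appended steps then changes $s$ by $O(r^2)$, and the derivative equals $-\omega\cdot\xi(z)+O(\varepsilon)+o(1)$. We can therefore fix $\varepsilon$ and $C_0$ such that, for small $r$ and from any regular pair:

- appending $w$ lowers $F$ by an amount between $\alpha/2$ and $3\alpha/2$;
- appending $z^+$ raises $F$ by at least $3\alpha$;
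- appending any one configuration changes $F$ by at most $C_0$.

*A set of paths.* Let $\gamma(\tau)=Au+2b/\tau$ for $\tau\ge1$. This curve lies outside the unit ball for $\tau<2$, passes through $\omega$ at $\tau=2$, and then moves inside the ball towards $Au$. Choose $1<\tau_1<2<\tau_2<3$ with $|\gamma-\omega|\le\varepsilon/4$ on $[\tau_1,\tau_2]$. Choose $\eta\in(0,\varepsilon/4)$ with $|\gamma(\tau_1)|\ge1+3\eta$ and $|\gamma|\le1-3\eta$ on $[\tau_2,\infty)$. Define

$$\mathcal E=\big\{|\bar s_t-p^*|\le\varepsilon/2\ \text{ and }\ |\varphi(\bar s_t)/r-\gamma(tr^2)|\le\eta\ \text{ for all }t\ge r^{-2}\big\}.$$

By Lemma 3.1, the process $\varphi(\bar s_t)/r$, indexed by $\tau=tr^2\in[1,N]$, converges in law to $Au+B(\tau)/\tau$. For large $N$, the conditions at times $tr^2\ge N$ fail with probability at most $Ce^{-c\eta^2N}$. Letting $N\to\infty$ gives

$$\liminf P(\mathcal E)\ge P\Big(\sup_{\tau\ge1}|B(\tau)-2b|/\tau<\eta\Big).$$

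The right side is positive. Indeed, $a\mapsto aB(1/a)$ is a nondegenerate Brownian motion in $V$, and the path $a\mapsto2ab$ on $[0,1]$ belongs to its support.

*Insertion.* Take a path in $\mathcal E$, and let $\sigma$ be its threshold. Then $\tau_1\le\sigma r^2<\tau_2$ and $0<F(\sigma+1,\bar s_{\sigma+1})\le C_0$. For $\sigma\le t\le\tau_2r^{-2}+1$, the pair $(t,\bar s_t)$ stays regular when a bounded number of steps is appended.

Put $J=\lceil2C_0/\alpha\rceil$. Just after time $\sigma+1$, insert copies of $w$ until $F\le0$ at the end of a copy. This takes $j\le J$ copies and leaves $F\in(-3\alpha/2,0]$. Next insert $J$ copies of $z^+$, and then resume the original path.

After each inserted $z^+$ we have $F\ge3\alpha/2$. Now consider an original time $t$ with $\sigma+1\le t\le\tau_2r^{-2}+1$. An average does not depend on the order of its terms, so at the corresponding time of the new path $F$ is at least

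$$F(t,\bar s_t)-\tfrac32\alpha j+3\alpha J\ge\tfrac32\alpha.$$

All these new times are at most $3r^{-2}$, so the updates there satisfy $r'\le r-\alpha r^2/2$. At later times, $r'\le(1-2\eta)r+O(r^2)$, which is smaller still. Hence the new path has threshold $\sigma+1+j|w|$ and belongs to $O$, with $c_0=\alpha/2$.

Finally, partition $\mathcal E$ according to $(\sigma,j)$. On each part the insertion is injective, and it replaces one transition by at most $\ell=J(|w|+1)+1$ transitions. It thus multiplies probabilities by at least $p_0^\ell$. For fixed $j$, the images of different parts are disjoint, because their thresholds differ. Taking the most probable $j$ gives $P(O)\ge p_0^\ell P(\mathcal E)/J$. □

Two of the scales above have precedents. That $r^2T^*$ is of order one is an instance of the last-time asymptotics of Hjort and Fenstad (1992), which concern a single sequence of estimators. Theorem 4.2 also needs the overshoot at the last exit, which disappears in the Brownian limit but determines the speed of the algorithm.

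Likewise, the ratio $\lambda^{-2}$ is the one at which sampling error and optimization error balance, an idea familiar from rate analyses such as Fort and Moulines (2003) and Pasupathy, Glynn, Ghosh, and Hashemi (2018). Those analyses bound the error. Theorem 4.1 shows that this growth is necessary for monotonicity under every predictable rule, and it decides the deterministic schedules at the critical ratio when $\lambda$ is simple.

## 5 Illustration

Consider the Potts prior with known interaction $\beta$ and Gaussian observations. The class means $m_k$ are unknown, and the variances $\sigma_k^2$ may be known or unknown. One simulation step is a complete Gibbs sweep, so (A3) holds.

Suppose that the image is not constant, and let $\theta^*$ satisfy (A1) with two distinct means $m_k\ne m_l$. The M step consists of weighted means and variances, so (A2) holds. Changing the color of pixel $i$ from $k$ to $l$ changes the $(m_k,m_l)$ components of the complete-data score by

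$$\big(-(y_i-m_k)/\sigma_k^2,\ (y_i-m_l)/\sigma_l^2\big).$$

For two pixels with $y_i\ne y_j$, these vectors have determinant $(y_i-y_j)(m_l-m_k)/(\sigma_k^2\sigma_l^2)\ne0$. Hence $\dim V\ge2$ for MCEM, and (A4) and (A5) hold at every such maximizer.

For an explicit case, take two neighboring pixels, $K=2$, $e^\beta=2$ and unit variances. Let $y=(-a,a)$ with $a^2=\frac{11}5\log2$, and let $\theta^*=\frac{5a}{11}(-1,1)$. The posterior probabilities and scores are as follows.

| $z$ | $(1,2)$ | $(2,1)$ | $(1,1)$ | $(2,2)$ |
|---|---|---|---|---|
| $33\,\pi_{\theta^*}(z)$ | $16$ | $1$ | $8$ | $8$ |
| score $\times\,11/a$ | $(-6,6)$ | $(16,-16)$ | $(10,0)$ | $(0,-10)$ |

The mean score is zero and $I_c$ is the identity. The eigenvalues of $I_m$ are

$$\lambda=\tfrac{224}{165}\log2\approx0.941\qquad\text{and}\qquad\tfrac{160}{363}\log2\approx0.306.$$

So (A1) holds, $\lambda$ is simple, and $\lambda^{-2}\approx1.129$. For GSF, changing one color changes $\nabla R(\theta^*\mid s_{\theta^*}(z))$ by a nonzero multiple of the score difference at the other pixel. Thus $V=\mathbb R^2$ for both algorithms. Almost surely on $\mathcal C$, the theorems give:

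| Sample sizes | Likelihood |
|---|---|
| any polynomial schedule, or $\lceil q\lambda^{-2q}\rceil$ | decreases infinitely often |
| $\lceil q^2\lambda^{-2q}\rceil$ | eventually increases at every iteration |
| $T_q^*+1$, with total of order $q^3$ | always increases, with a gap of order $q^{-2}$ to $L(\theta^*)$ |

## 6 Conclusion

Under the stated assumptions, the dependence of Peyrard's threshold on future simulations cannot be removed cheaply. With that information, ascent costs of order $q^3$ simulations in $q$ iterations, and the best rate guaranteed for the estimate is $1/q$. With predictable sample sizes, ascent has exponential cost, although convergence alone does not.

Some cases remain open. We prove necessity of (4) only for simple $\lambda$, and Theorem 4.2 excludes noise carried by a one-dimensional lattice. Theorem 4.1 does not cover rules that stop sequentially within an iteration, such as that of Caffo, Jank, and Jones (2005). Our constants depend on the image, and we have not studied their growth with its size.
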